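# Optimal regularization and the copying of training data in Potts models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model is useful only if it produces new data. We determine when a fully connected Potts model, trained by exact $L_2$-regularized maximum likelihood, reproduces its training sequences instead. The number of samples is proportional to the sequence length. For large alphabets and a modular random ground truth, we compute the inferred couplings and the training, test and generated likelihoods at every regularization strength $\gamma$. A generated sequence is either a near-exact copy of a training sequence or far from all of them. The fraction of copies is $(1-\gamma/\gamma_c)_+$, with $\gamma_c$ explicit. The copying phase exists exactly when the training set carries less than half a nat of entropy per parameter, and the limiting test likelihood is constant throughout it. The regularization rule of Fanthomme, Rizzato, Cocco and Monasson is exact when it falls outside this phase, but for small samples of low entropy it falls inside. For every fixed alphabet of at least four letters, we also find the exact copy fraction for uniform data at low sampling.

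## 1 Introduction

Pairwise graphical models fitted to protein families are used to predict structure [1] and to design new sequences [2]. They have many more parameters than training sequences, so their behaviour depends strongly on regularization. A poor choice can make the model inaccurate. It can also make the model return slightly mutated training sequences, which reproduce the statistics of the data without being new.

Fanthomme, Rizzato, Cocco and Monasson [3] studied this choice by replacing the Potts model with a Gaussian one. They observed that the penalty maximizing the test likelihood is close to the penalty at which test and generated likelihoods cross. Both are close to the dimension divided by the sum of squared true couplings. Their evidence for Potts models is numerical.

Gaussian and spherical models have since been analysed in detail [4, 5]. Linear generative models, however, memorize only when the number of samples is bounded [6]. For discrete variables, replica calculations give learning curves for local losses such as pseudo-likelihood [7]. Retrieval in Potts networks is classical when the couplings are prescribed by the Hebb rule [8]. Memorization has also been studied for diffusion models [9] and as a computational obstruction [10]. We know of no earlier result that locates or quantifies copying by a Potts model fitted by maximum likelihood.

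We solve this problem for large alphabets. The Gaussian description holds until the training log-likelihood that it predicts reaches zero, a value no discrete model can exceed. At weaker regularization the couplings stop changing at leading order, and the model transfers probability to its training set.

Section 2 defines the model, Section 3 states the results, and Section 4 proves them. Section 5 discusses their scope. The proofs use maximum-entropy duality [11] and a truncated second moment, as in [12]. They are guided by the analogy between large-alphabet Potts glasses and the random energy model [13].

## 2 Potts Model and Regularization

### 2.1 Expression of the model

Represent the letters $a\in\mathbb Z_q$ by vectors $e(a)\in\mathbb R^{q-1}$ with $e(a)\cdot e(b)=q\delta_{ab}-1$. A sequence $s$ of $n$ letters is then a vector of dimension $d=n(q-1)$. Let $\Phi(s)$ be $ss^T$ with its $n$ diagonal blocks set to zero. For the Frobenius inner product,

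$$\langle\Phi(s),\Phi(x)\rangle=(s\cdot x)^2-(q-2)\,s\cdot x-d.\tag{1}$$

Let $U$ be the uniform law on sequences. For a law $Q$, write $M(Q)=\mathbb E_Q\Phi$, and let $\mathrm{KL}(Q)$ be its relative entropy with respect to $U$. A symmetric matrix $J$ with zero diagonal blocks defines the Potts model

$$P_J(s)=U(s)\,e^{\langle J,\Phi(s)\rangle/2}/Z(J).$$

This family has $D=\binom n2(q-1)^2$ parameters.

### 2.2 Maximum A Posteriori estimator

The data $x^1,\dots,x^p$ are independent samples from a law $P^{tr}$. Put

$$\alpha=\frac pd,\qquad \kappa=\frac\alpha\gamma,\qquad M^{emp}=\frac1p\sum_k\Phi(x^k),\qquad M^{tr}=M(P^{tr}).$$

The estimator $J^*$ maximizes

$$\mathcal L(J)=\tfrac12\langle J,M^{emp}\rangle-\log Z(J)-\frac{\|J\|^2}{4\kappa}.$$

Thus $\gamma$ is normalized as in the Gaussian model of [3], in dimension $d$. With $P^*=P_{J^*}$, stationarity reads

$$J^*=\kappa\,\big(M^{emp}-M(P^*)\big).\tag{2}$$

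Define $\mathcal V(Q)=\mathrm{KL}(Q)+\frac\kappa4\|M(Q)-M^{emp}\|^2$. Expanding the square gives

$$\mathcal V(Q)-\mathcal L(J)=\mathrm{KL}(Q\,\|\,P_J)+\frac1{4\kappa}\big\|J-\kappa(M^{emp}-M(Q))\big\|^2.$$

Hence $P^*$ minimizes $\mathcal V$ over **all** laws on sequences, and $\mathcal V(P^*)=\mathcal L(J^*)$.

### 2.3 Likelihoods and identity to the training set

Let $L_{train}$, $L_{test}$ and $L_{gen}$ be the means of $\log P^*$ under the empirical law, $P^{tr}$ and $P^*$, respectively. As noted in [3], equation (2) implies

$$L_{gen}=L_{train}-\|J^*\|^2/(2\kappa).\tag{3}$$

Let $r_k(s)$ be the fraction of sites at which $s$ agrees with $x^k$. We measure copying by the identity to the closest training sequence,

$$\mathrm{id}(s)=\max_k r_k(s).$$

## 3 Dependence of the generated data upon regularization

### 3.1 Ground truth and scaling

Write $\Lambda=\log q$ and $S_0=n\Lambda$. Choose an integer $m=m(q)$ with $\Lambda=o(m)$ and $\log m=o(\Lambda)$, for example $m=\lceil\Lambda^2\rceil$.

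Fix $K\in[0,1)$. A *module* is the Potts law $\mu\propto e^H$ on $m$ sites, where

$$H(s)=\sum_{i<j}g_{ij}(s_i-s_j),\qquad \mathrm{Cov}\big(g_{ij}(a),g_{ij}(b)\big)=v\Big(\delta_{ab}-\frac1q\Big),\qquad v=\frac{4K\Lambda}{m-1}.$$

The $g_{ij}$ are independent centred Gaussian functions on $\mathbb Z_q$, drawn once. The ground truth is $P^{tr}=\mu^{\otimes n/m}=P_{J^{tr}}$. The case $K=0$ gives uniform data. The estimator knows neither the modules nor their symmetry.

Fix also $N>0$ and $\kappa>0$. We let $n\to\infty$ with $\alpha\to(q-1)/(4N\Lambda)$, and then let $q\to\infty$. In this regime, $Y=o(1)$ means that

$$\lim_{q\to\infty}\limsup_{n\to\infty}\mathbb P(|Y|>\delta)=0\quad\text{for every }\delta>0.$$

| Symbol | Meaning at leading order |
|---|---|
| $K$ | Signal: the entropy of $P^{tr}$ is $S^{tr}=(1-K)S_0$ |
| $N$ | Sampling noise: $N=D/(2pS_0)$ |
| $R$ | $K+N$ |
| $\gamma_0$ | The rule of [3]: $d/\Vert J^{tr}\Vert^2=\alpha N/K$ |

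### 3.2 Copy fraction and likelihoods

If $R>1$, define

$$\beta_c=1-\sqrt{1-1/R},\qquad \gamma_c=\alpha\,\frac{1-\beta_c}{\beta_c}=\alpha\Big(R-1+\sqrt{R(R-1)}\Big).$$

If $R\le1$, set $\beta_c=1$ and $\gamma_c=0$.

**Theorem 1.** *Let $\beta=\min\{\alpha/(\alpha+\gamma),\,\beta_c\}$. Let $w=1-\gamma/\gamma_c$ if $\gamma<\gamma_c$, and $w=0$ otherwise. For every $\varepsilon\in(0,\frac12)$,*

$$P^*(\mathrm{id}\ge1-\varepsilon)=w+o(1),\qquad P^*(\mathrm{id}\le\varepsilon)=1-w+o(1).$$

*Moreover $\|J^*-\beta M^{emp}\|^2=o(S_0)$, and*

$$\begin{aligned}
L_{train}/S_0&=-1+(2\beta-\beta^2)R+o(1),\\
L_{test}/S_0&=-1+2\beta K-\beta^2R+o(1),\\
L_{gen}/S_0&=-1+(2\beta-\beta^2)R-2\beta^2R\,\gamma/\alpha+o(1).
\end{aligned}$$

The condition $R>1$ for a copying phase to exist is

$$p\,S^{tr}<D/2.\tag{4}$$

As $\gamma/\alpha\to0$, the copy fraction tends to one if (4) holds and is zero otherwise. For uniform data the threshold is $p\simeq nq^2/(4\log q)$. This is far above the number $n(q-1)$ needed for a full-rank covariance matrix. The factor $1/2$ is the one found by Donoho and Tanner for faces of randomly projected simplices [14].

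### 3.3 Optimal and crossing regularizations

The next statement concerns the limiting curves of Theorem 1, for $K>0$.

**Corollary.**

1. *If $(2K-1)N<K(1-K)$, the test likelihood has a unique maximum and crosses the generated likelihood once. Both occur at*
$$\gamma^{opt}=\gamma^{cross}=\gamma_0,$$
*where the copy fraction is zero.*
2. *If $(2K-1)N>K(1-K)$, every $\gamma\in(0,\gamma_c]$ maximizes the test likelihood. The crossing is unique, and*
$$\gamma_0<\gamma^{cross}=\frac{\alpha N}{R\beta_c}<\gamma_c.$$
*Both $\gamma_0$ and $\gamma^{cross}$ give a positive copy fraction.*

*Proof.* The function $2\beta K-\beta^2R$ is maximal at $\beta=K/R$. The inequality $K/R<\beta_c$ is equivalent to $2K-K^2/R<1$, which is the condition in case 1. The limit of $(L_{gen}-L_{test})/S_0$ is $2\beta(N-R\beta\gamma/\alpha)$, and $\beta\gamma$ increases strictly with $\gamma$. Solving for its zero in each phase gives the stated values. ∎

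For example, at $K=3/4$ and $N=2$, the rule $\gamma_0$ generates about 32% copies and the crossing rule about 9%. The penalty $\gamma_c$ has the same limiting test likelihood and copy fraction zero.

### 3.4 Fixed alphabets

Copying does not require $q\to\infty$. Define

$$\gamma_q=\frac{q(q-2)}{2(q-1)\log(q-1)},\qquad \rho_q=\frac{q-2}{q-1}.$$

**Theorem 2.** *Fix $q\ge4$ and $\gamma\ge(1-\rho_q^2)\gamma_q$. Let the data be uniform, with $1\le p=o(n)$. The law of $\mathrm{id}$ under $P^*$ converges weakly, in probability, to*

$$(1-w)\,\delta_{1/q}+w\,\delta_{1-1/q},\qquad w=\rho_q^{-2}\,(1-\gamma/\gamma_q)_+.$$

A stability argument in the manner of [15] gives a complementary bound for arbitrary data.

**Proposition 3.** *Let $\pi(r)$ be the largest probability, over fixed $s$, that a sample from $P^{tr}$ agrees with $s$ on at least $rn$ sites. For all $q,n,p,P^{tr}$ and $\varepsilon>0$,*

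$$\mathbb E\big[P^*(\mathrm{id}\ge r);\ \|M^{emp}\|\le\varepsilon d\big]\le p\,\pi(r)\,e^{(1+\varepsilon+1/p)d/(2\gamma)}.$$

Take uniform data and $q=21$. At low sampling, sequences with at least 95% identity appear below $\gamma_q\approx3.33$. For $\gamma>3.71$ they are exponentially rare at every fixed $\alpha$.

## 4 Analytical calculations at high and low sampling ratios

### 4.1 Preliminary estimates

Set $\eta=1/(m\sqrt\Lambda)$ and $t=\lceil2/\eta\rceil$. A law on a module is *shift-invariant* if adding the same letter to all sites preserves it. The following lemma is proved in Appendix A. All objects in it refer to one module.

**Lemma 4.** *Fix $\beta\in(0,1)$ and put $y=\beta(2-\beta)$. With probability tending to one as $q\to\infty$, there is a shift-invariant law $\nu$ such that the following hold.*

*(a) $\|J^{tr}\|^2=(4K+o(1))m\Lambda$, $\ \mathrm{KL}(\mu)=(K+o(1))m\Lambda$, and*
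$$\|M(\mu)-J^{tr}\|^2+\|M(\nu)-\beta J^{tr}\|^2=o(m\Lambda).$$

*(b) On the support of $\nu$, $H=(2\beta K+o(1))m\Lambda$ and $\log(\nu/U)=(\beta^2K+o(1))m\Lambda$.*

*(c) Uniformly in $j\ge1$, two independent samples from $\nu$ agree on at least $j$ sites with probability at most $q^{-j(1-\beta^2K-o(1))}$.*

*(d) Draw $x^1,\dots,x^t$ independently from $\mu$. Let $c(s)$ count the sites where $s$ agrees with at least one of them, and put*
$$F=\mathbb E_{s\sim U}\,e^{\beta H(s)+(1-yK)\Lambda c(s)}.$$
*Then $\mathbb E_x\log F\le(\beta^2K+o(1))m\Lambda$.*

We condition on these properties. On full sequences, $H$ denotes the sum over modules.

**Overlaps.** For a shift-invariant law, let $\pi_{ij}$ be the law of $x_i-x_j$. Then

$$e(a)^TM_{ij}e(b)=q\pi_{ij}(a-b)-1,\qquad \|M_{ij}\|^2=\frac1q\sum_c(q\pi_{ij}(c)-1)^2.$$

So on one module, for $M=M(\mu)$ or $M(\nu)$,

$$|s^TMs'|\le m\sqrt q\,\|M\|\le q^{1/2+o(1)}.\tag{5}$$

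This also holds for the partial sequences $s_A$, which are set to zero outside a set $A$ of sites.

For $x\sim P^{tr}$, put $u_A=s_A\cdot x/\sqrt d$, and write $u$ when $A$ contains all sites. Each $u_A$ is a sum of independent centred terms bounded by $mq/\sqrt d$. As $n\to\infty$, any two such variables are therefore jointly Gaussian in law and in moments, uniformly in the sequences. By (5),

$$\mathbb E\,u_Au'_B=s_A\cdot s'_B/d+o(1).\tag{6}$$

**Empirical moments.** Expand $\|M^{emp}-M^{tr}\|^2$ over pairs of samples. As $n\to\infty$, the diagonal terms give $d^2/p+o(n)$. By (1) and the moment bounds, the remaining sum has mean zero and bounded variance, as does $\langle M^{tr},M^{emp}-M^{tr}\rangle$. Hence

$$\|M^{emp}\|^2=(4R+o(1))S_0,\qquad \langle M^{emp},M^{tr}\rangle=(4K+o(1))S_0.\tag{7}$$

Let $\widetilde M=J^{tr}+M^{emp}-M^{tr}$, so that $\|\widetilde M-M^{emp}\|^2=o(S_0)$. Define the energy

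$$\mathcal E(s)=\langle\widetilde M,\Phi(s)\rangle/(2S_0).$$

With $u_k=s\cdot x^k/\sqrt d$, we have, uniformly in $s$,

$$S_0\,\mathcal E(s)=H(s)+G(s)+o(S_0),\qquad G(s)=\frac1{2\alpha}\sum_k(u_k^2-\mathbb Eu^2).\tag{8}$$

The linear term of (1) is negligible here because $\mathbb E|\sum_kx^k|^2=pd$.

**Lemma 5.** *Let $A\subset B$ and $0<b\le1$. Let $Y$ be $u_B^2-u_A^2$ minus its mean. Call $x$ light if it agrees with $s_B$ on at most $\eta n$ sites. Uniformly in $s,A,B$,*

$$\log\mathbb E\big[e^{bY/(2\alpha)};\ x\text{ light}\big]\le\frac{1}{4\alpha^2}\Big(b^2\,\frac{|B|^2-|A|^2}{n^2}+o(1)\Big).$$

*Proof.* For light $x$, $|u_B|\le2\eta\sqrt d$. With $h=mq/\sqrt d$, Bennett's inequality gives

$$\mathbb P(|u_B|\ge z)\le2\exp\Big(-\frac z{2h}\log\big(1+\tfrac{zh}2\big)\Big).$$

For $z\le2\eta\sqrt d$ and $q$ large, this is at most $2\exp(-z^2\Lambda^{3/2}/(5q))$. Since $1/\alpha=O(\Lambda/q)$, the integrand is uniformly integrable as $n\to\infty$. Its limiting expectation is at most the Gaussian one, whose logarithm is $b^2\mathrm{Var}(Y)/(8\alpha^2)+O(\alpha^{-3})$. By (6), $\mathrm{Var}(Y)=2(|B|^2-|A|^2)/n^2+o(1)$. ∎

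### 4.2 The entropy cost of fitting the data

**Proposition 6.** *Let $\beta\in(0,1)$ and $y=\beta(2-\beta)$ satisfy $\beta N+yK\le1$. Uniformly over all laws $Q$,*

$$\frac{\mathrm{KL}(Q)}{S_0}\ge\beta\,\mathbb E_Q\mathcal E-\beta^2R+\mathbb E_Q\big[(1-yK)\,\mathrm{id}-yN\,\mathrm{id}^2\big]-o(1).\tag{9}$$

*Proof.* **Step 1: samples close to $s$.** With probability tending to one, any two training sequences agree on at most $2n/q$ sites. We work on this event.

Let $T(s)=\{k:r_k>\eta\}$. Let $r$ be the fraction of sites where $s$ agrees with some $x^k$, $k\in T(s)$. Since $t\eta\ge2$ and $t^2/q\to0$, inclusion–exclusion gives

$$|T(s)|<t,\qquad \sum_{k\in T(s)}r_k\le r+o(1).\tag{10}$$

Let $x^l$ be the closest sample in $T(s)$, let $A$ be its set of agreements with $s$, and put $r_*=|A|/n$. If $T(s)$ is empty, take $A$ empty. In both cases $|r_*-\mathrm{id}|\le\eta$. Each $k\in T(s)$ contributes at most $2Nr_k^2S_0$ to $G(s)$.

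**Step 2: noise on the copied part.** Condition on $x^l$ and apply Lemma 5 to the partial sequence $x^l_A$, with an empty smaller set. For each $\delta>0$, Chernoff's bound shows that

$$\frac1{2\alpha}\sum_{k\ne l}(u_{A,k}^2-\mathbb Eu_A^2)>\delta S_0$$

has probability at most $e^{-c_\delta S_0}$ on our event. There are at most $p2^n$ choices of $(l,A)$, so the sum is at most $o(S_0)$ for all of them. Removing the terms in $T(s)$ increases it by at most $t/\alpha$. Therefore

$$G(s)\le G'(s)+2NS_0\sum_{k\in T(s)}r_k^2+o(S_0),\tag{11}$$

where

$$G'(s)=\frac1{2\alpha}\sum_{k\notin T(s)}\big[u_k^2-u_{A,k}^2-\mathbb E(u^2-u_A^2)\big].$$

**Step 3: a conditional first moment.** Consider

$$\Xi=\mathbb E_{s\sim U}\exp\Big(\beta H+\beta G'+S_0\big[(1-yK)r+\beta^2Nr_*^2\big]\Big).$$

Split this average according to $T(s)=T$, and condition on the samples indexed by $T$. They determine $r$, $r_*$ and $A$ for each $s$. All other samples must be light. By Lemma 5, averaging over them contributes at most

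$$\exp\big((\beta^2N(1-r_*^2)+o(1))S_0\big).$$

The terms in $r_*^2$ cancel. After enlarging $T$ to size $t$, the remaining average over $s$ is at most the product over modules of the variables $F$ of Lemma 4(d).

The variables $\log F$ are independent and, for fixed $q$, bounded. By Hoeffding's inequality, the product is at most $e^{(\beta^2K+o(1))S_0}$ for all the polynomially many sets $T$ simultaneously. Markov's inequality now gives $\log\Xi\le(\beta^2R+o(1))S_0$.

**Step 4: conclusion.** The Gibbs variational inequality, with (8) and (11), yields

$$\frac{\mathrm{KL}(Q)}{S_0}\ge\beta\,\mathbb E_Q\mathcal E-\beta^2R+\mathbb E_Q\Big[(1-yK)r+\beta^2Nr_*^2-2\beta N\sum_{k\in T(s)}r_k^2\Big]-o(1).$$

Use (10) to replace $r$ by $\sum_{k\in T(s)}r_k$. Each $k\ne l$ has $r_k\le\frac12+o(1)$, so it contributes at least $(1-yK-\beta N-o(1))r_k$. These terms total at least $-o(1)$. The term $k=l$ gives (9). ∎

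### 4.3 A law that attains the Gaussian cost

**Proposition 7.** *If $\beta\in(0,1)$ and $\beta^2R<1$, there is a data-dependent law $Q_\beta$ with*

$$\mathrm{KL}(Q_\beta)\le(\beta^2R+o(1))S_0,\qquad \|M(Q_\beta)-\beta M^{emp}\|^2=o(S_0).$$

*Proof.* **Construction.** Choose $a$ and a small $\delta>0$ with $\beta^2N+\delta<a<1-\beta^2K$. Put $\theta=\beta/\alpha$ and

$$\ell_s(x)=1+\tfrac\theta2(u^2-\mathbb Eu^2).$$

For large $q$ this is a positive density with respect to $P^{tr}$. Let $W(s)=\prod_k\ell_s(x^k)$ if

$$\sum_k\log\ell_s(x^k)\le(\beta^2N+\delta)S_0\quad\text{and}\quad G(s)\ge(2\beta N-\delta)S_0,\tag{12}$$

and $W(s)=0$ otherwise. With $\bar\nu=\nu^{\otimes n/m}$, set $\mathcal Z=\mathbb E_{\bar\nu}W$ and $Q=W\bar\nu/\mathcal Z$.

Let $s,s'$ be independent with law $\bar\nu$, and put $\rho=\mathbb E_xuu'=s^T(I+M^{tr})s'/d$. Without the restrictions (12), the mean of $W(s)W(s')$ over the data would be exactly

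$$\Gamma=\Big(1+\frac{\theta^2}4(2\rho^2+c_4)\Big)^p.\tag{13}$$

Here $c_4$ is the joint cumulant of $(u,u,u',u')$. It is additive over modules, and $|c_4|\le C_q/n$.

**Tails of $\rho$.** We have $n\rho=\sum Y_i$, with one independent centred term per module. By (5), $Y_i$ differs from the number of agreements in that module by at most $q^{-1/2+o(1)}$. Lemma 4(c) then gives $\mathbb E[Y_i^2e^{a\Lambda|Y_i|}]\le q^{-c}$ for some $c>0$. Consequently

$$\mathbb Ee^{\lambda n\rho}\le e^{n\lambda^2q^{-c}}\qquad(|\lambda|\le a\Lambda).\tag{14}$$

**Large overlaps.** Put $b=1/(1+\rho^2)$. Taylor expansion and (6) give

$$\mathbb E_x(\ell_s\ell_{s'})^b=1+\tfrac{\theta^2}2\big[b^2(1+\rho^2)-b\big]+o(\theta^2)=1+o(\theta^2).$$

Bound the remaining power $1-b$ by the first restriction in (12). Since $2(1-b)\le|\rho|$,

$$\mathbb E_{\rm data}W(s)W(s')\le\exp\big([(\beta^2N+\delta)|\rho|+o(1)]S_0\big).$$

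Set $\varepsilon=a/(5N)$. By (14) with $\lambda=\pm a\Lambda$, the pairs with $|\rho|>\varepsilon$ have total expected weight exponentially small in $n$, once $q$ is large.

**Small overlaps.** For $0\le h\le\varepsilon$, (14) with $\lambda=\pm a\Lambda h/\varepsilon$ gives

$$\mathbb P(|\rho|\ge h)\le2e^{-(5N-o(1))S_0h^2}.$$

Also $\Gamma\le C_q'\,e^{2\beta^2NS_0\rho^2}$. Thus $\Gamma\,1_{|\rho|\le\varepsilon}$ is bounded in $L^2$ as $n\to\infty$, which justifies the limits of expectations below.

The variables $z=s\cdot s'/\sqrt d$ and $\tilde z=\sqrt d\,\rho$ have a joint Gaussian limit. By Lemma 4(a),

$$\mathrm{Var}\,z=1+\frac{\|M(\nu)\|^2}{m(q-1)},\qquad \mathbb E(\tilde z-z)^2\le\frac{\|M(\mu)\|^2(1+\|M(\nu)\|)^2}{m(q-1)}=o(1).$$

By the law of large numbers, $d\,c_4$ converges to the one-module quantity

$$c_0=\frac{\mathrm{Var}_{x\sim\mu}(x^TM(\nu)x)}{m(q-1)}-2\,\mathrm{Var}\,\tilde z.$$

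Equation (5) gives $|c_0|\le q^{o(1)}$. Hence, jointly with $z$,

$$\Gamma\ \Rightarrow\ \Gamma_\infty=\exp\Big(\frac{\beta^2}{2\alpha}\tilde z^2+\frac{\beta^2c_0}{4\alpha}\Big),\qquad \mathbb E\Gamma_\infty=1+o(1).$$

The restrictions (12) do not affect these limits. Indeed, tilt each sample by $\ell_s$, or by the normalized product $\ell_s\ell_{s'}$ with $\rho\to0$. The two sums in (12) then have means $(\beta^2N+o(1))S_0$ and $(2\beta N+o(1))S_0$, and variances $O_q(n)$. For large fixed $q$, the restrictions therefore hold with tilted probability tending to one.

**Conclusion.** We obtain $\mathbb E\mathcal Z\to1$ and $\mathbb E\mathcal Z^2\to\mathbb E\Gamma_\infty$, so $\mathcal Z=1+o(1)$. By (1) and Gaussian integration,

$$\frac{\mathbb E[\mathcal Z^2\|M(Q)\|^2]}d\to\mathbb E[(z^2-1)\Gamma_\infty]=(1+o(1))\Big(\frac{\|M(\nu)\|^2}{m(q-1)}+\frac{\beta^2}\alpha\Big).$$

Thus $\mathbb E[\mathcal Z^2\|M(Q)\|^2]=(4\beta^2R+o(1))S_0$. Lemma 4(b), (8) and (12) give

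$$\mathrm{KL}(Q)\le(\beta^2R+\delta+o(1))S_0,\qquad \mathbb E_Q\mathcal E\ge2\beta R-\delta-o(1).$$

Now expand $\|M(Q)-\beta\widetilde M\|^2$. On an event of probability $1-o(1)$, its expectation is at most $(4\delta+o(1))S_0$. Letting $\delta\to0$ slowly with $q$ finishes the proof. ∎

### 4.4 Proof of Theorem 1

For the $\beta$ and $w$ of the theorem, and $y=\beta(2-\beta)$, the definitions give

$$yR\le1,\qquad w(1-yR)=0,\qquad \kappa(1-w)(1-\beta)=\beta.\tag{15}$$

In particular $\beta^2R<1$ and $\beta N+yK<1$, so both propositions apply.

**Upper bound.** Mix $Q_\beta$ and the empirical law with weights $1-w$ and $w$. The empirical law has $\mathrm{KL}\le S_0$. Convexity, (7) and (15) give

$$\frac{\mathcal V(P^*)}{S_0}\le(1-w)\beta^2R+w+\kappa(1-w)^2(1-\beta)^2R+o(1)=yR-\frac{\beta^2R}\kappa+o(1).\tag{16}$$

In particular $\|M(P^*)\|^2=O(S_0)$, so $\langle M^{emp},M(P^*)\rangle=2S_0(\mathbb E_{P^*}\mathcal E+o(1))$.

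**Lower bound.** Let $f(\beta)$ be the right side of (9) for $Q=P^*$, without its error term. Completing the square and using (2),

$$\begin{aligned}
\frac{\mathcal V(P^*)}{S_0}={}&yR-\frac{\beta^2R}\kappa+\Big[\frac{\mathrm{KL}(P^*)}{S_0}-f(\beta)\Big]+\frac{\|J^*-\beta M^{emp}\|^2}{4\kappa S_0}\\
&+\mathbb E_{P^*}\big[(1-yR)\,\mathrm{id}+yN\,\mathrm{id}(1-\mathrm{id})\big]+o(1).
\end{aligned}$$

The first bracket is at least $-o(1)$ by Proposition 6, and the next two terms are nonnegative. By (16), all three are $o(1)$.

**Couplings and likelihoods.** This proves the statement about $J^*$. Since $\mathcal V(P^*)=\mathcal L(J^*)$, it also gives $\log Z(J^*)=(\beta^2R+o(1))S_0$. The three likelihoods follow from (3) and (7).

**Copy fraction.** If $yR<1$, then $\mathbb E_{P^*}\mathrm{id}=o(1)$ and $w=0$, as claimed.

If $yR=1$, then $\mathrm{id}$ concentrates on $\{0,1\}$, and it remains to find its mean. Proposition 6 also applies at $\beta\pm h$ for small fixed $h$, so $f(\beta\pm h)\le f(\beta)+o(1)$. The function $f$ is quadratic with bounded second derivative. Hence $f'(\beta)=o(1)$, which reads

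$$\mathbb E_{P^*}\mathcal E=2\beta R+2(1-\beta)R\,\mathbb E_{P^*}\mathrm{id}+o(1).$$

On the other hand, (2) gives $\mathbb E_{P^*}\mathcal E=2R(1-\beta/\kappa)+o(1)$. Therefore

$$\mathbb E_{P^*}\mathrm{id}=1-\frac{\beta}{\kappa(1-\beta)}+o(1)=w+o(1).\qquad∎$$

### 4.5 The $\alpha\to0$ regime: proof of Theorem 2

Here $q$ is fixed. Put $\rho_k=s\cdot x^k/d$. Let $I(\rho)$ be the relative entropy of a Bernoulli variable of mean $(1+(q-1)\rho)/q$ with respect to one of mean $1/q$. Set

$$c=\frac{q-1}{2\gamma_q},\qquad \Delta(\rho)=I(\rho)-c\rho^2.$$

Substitution shows that $\Delta$ has double zeros at $0$ and $\rho_q$. By Rolle's theorem, the strictly convex function $\Delta''$ has two zeros between them. It follows that $\Delta\ge0$, an inequality of Hoeffding [16], and that these are its only zeros and are nondegenerate. So for each $\varepsilon>0$,

$$\Delta(\rho)\ge c_\varepsilon\rho^2\quad\text{whenever }|\rho-\rho_q|>\varepsilon.\tag{17}$$

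For fixed $s$, Chernoff's bound gives $\mathbb P(nI(\rho_k)\ge h)\le2e^{-h}$. Hence $\mathbb Ee^{(1-\delta)nI(\rho_k)}\le2/\delta$. Multiply over $k$, average over $s\sim U$, and apply Markov's and Gibbs' inequalities. Since $p=o(n)$, we obtain, uniformly in $Q$,

$$\mathrm{KL}(Q)/n\ge\mathbb E_Q\sum_kI(\rho_k)-o(1).$$

In particular, $\tau=\mathbb E_Q\sum_k\rho_k^2$ is bounded. By (1),

$$\|M^{emp}\|^2=\frac{d^2}p(1+o(1)),\qquad \langle M(Q),M^{emp}\rangle=\frac{d^2}p(\tau+o(1)).$$

Cauchy–Schwarz then gives

$$\frac{\mathcal V(Q)}n\ge c\tau+\frac{q-1}{4\gamma}(1-\tau)^2+\mathbb E_Q\sum_k\Delta(\rho_k)-o(1).\tag{18}$$

On $\tau\ge0$, the first two terms are uniquely minimized at $\tau_*=(1-\gamma/\gamma_q)_+=w\rho_q^2$.

This minimum is attained up to $o(1)$ by the following law. With probability $1-w$, draw a uniform sequence. Otherwise pick a training sequence uniformly, keep each letter independently with probability $\rho_q$, and resample the rest uniformly. This law has $M(Q)=\tau_*M^{emp}$ and $\mathrm{KL}(Q)\le wnI(\rho_q)=nc\tau_*$.

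Under $P^*$, therefore, $\tau\to\tau_*$ and $\mathbb E\sum_k\Delta(\rho_k)\to0$. By (17), overlaps away from $\rho_q$ contribute $o(1)$ to $\tau$.

At most one overlap can be near $\rho_q$. Otherwise two training sequences would agree on a fraction close to or above $1-2/q$, which exceeds $1/q$ for $q\ge4$. So one overlap is near $\rho_q$ with probability $\tau_*/\rho_q^2+o(1)=w+o(1)$, and all others vanish. ∎

### 4.6 Strong regularization: proof of Proposition 3

Let $J^{(k)}$ maximize $\mathcal L$ with $M^{emp}$ replaced by $M^{(k)}=M^{emp}-\Phi(x^k)/p$. Its law $P^{(k)}$ is independent of $x^k$. The map $J\mapsto M(P_J)$ is monotone and vanishes at zero, so (2) implies

$$\|J^*-J^{(k)}\|\le\kappa d/p=1/\gamma,\qquad \|M(P^{(k)})\|\le\|M^{(k)}\|.$$

On the stated event, Jensen's inequality gives

$$\log\frac{P^*(s)}{P^{(k)}(s)}\le\tfrac12\big\langle J^*-J^{(k)},\,\Phi(s)-M(P^{(k)})\big\rangle\le\frac{(1+\varepsilon+1/p)\,d}{2\gamma}.$$

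By independence, $\mathbb EP^{(k)}(r_k\ge r)\le\pi(r)$. Summing over $k$ completes the proof. ∎

## 5 Conclusion

For the Potts models studied here, the equality $\gamma^{opt}=\gamma^{cross}=d/\|J^{tr}\|^2$ suggested by [3] is exact when the model at that penalty does not copy. Below $\gamma_c$, the copy fraction rises linearly from zero to one while the limiting training and test likelihoods stay constant. Held-out likelihood therefore cannot measure the copy fraction at leading order. The generated likelihood can, because in this phase

$$L_{gen}/S_0=-(1-w)(1-\beta_c^2R)+o(1).$$

These results have limits. Theorem 1 takes $q\to\infty$ after $n\to\infty$ and gives no error bound at $q=21$. Its ground truth is modular and has no local fields. Theorem 2 is exact at fixed $q$, but concerns uniform data with $p=o(n)$. The phase boundary at fixed $q$ and $\alpha$ remains open, as does the effect of site-dependent conservation and phylogeny in real protein families.

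## Appendix A. Properties of a random module

We prove Lemma 4. If $K=0$, take $\nu=U$ and note that $F\le(1+t)^m=q^{o(m)}$. From now on $K>0$.

**Second moment.** Allow $\beta\in(0,1]$. Put $E_0=\binom m2$, $\ \sigma^2=\mathrm{Var}\,H=2Km\Lambda(1-1/q)$ and $\delta=m^{-1/4}$. Define

$$\omega(s)=e^{\beta H(s)-\beta^2\sigma^2/2}\,1\{|H(s)-\beta\sigma^2|\le\delta\sigma^2\},\qquad \zeta=\mathbb E_U\omega,\qquad \nu=\omega U/\zeta.$$

The Gaussian tail bound gives $1-q^{-c\sqrt m}\le\mathbb E\zeta\le1$.

For independent uniform $s,s'$, partition the sites by the value of $s_i-s'_i$. Let there be $m-f$ classes, and let $e\le f(f+1)/2$ count the pairs within classes. Counting spanning forests shows that a given value of $f$ has probability at most $(m^2/q)^f$.

The covariance of $H(s)$ and $H(s')$ is $v(e-E_0/q)$, so their correlation $\varrho$ is at most $e/E_0$. The mean $\Omega_e=\mathbb E_g\,\omega(s)\omega(s')$ satisfies

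$$\Omega_e\le\min\Big\{e^{\beta^2ve},\ \exp\big(\tfrac12(\beta+\delta)^2\sigma^2\sqrt{e/E_0}\big)\Big\}.$$

The first bound drops the indicators. For the second, with $e\ge1$, bound them by $e^{-\lambda(H(s)+H(s')-2(\beta+\delta)\sigma^2)}$ with $\lambda=\beta\varrho/(1+\varrho)$, and use $\varrho/(1+\varrho)\le\sqrt\varrho/2$.

The total expected weight of pairs with a given $f$ is therefore at most

$$q^{-f(1-o(1))}\quad(f\le\sqrt m),\qquad q^{-f(1-\beta^2K-o(1))}\quad(f>\sqrt m).\tag{19}$$

**Proof of (b) and (c).** By (19), $\mathbb E\zeta^2\le1+o(1)$. So $\zeta\to1$ in probability, which gives (b).

Agreement on $j$ sites requires $f\ge j-1$ and a class of difference zero. By shift invariance, the latter costs a factor at most $m/q$. Markov's inequality and a union bound over $j$ give (c).

**Proof of (a).** Averaging $\langle\Phi(s),\Phi(s')\rangle$ over shifts of $s'$ gives $2(qe-E_0)$, which has mean zero. Hence

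$$\mathbb E[\zeta^2\|M(\nu)\|^2]=2\,\mathbb E[(qe-E_0)(\Omega_e-\Omega_0)].$$

We have $\Omega_0\ge1-q^{-1+o(1)}$ and $v\to0$. The term $e=1$ is thus at most

$$2E_0(e^{\beta^2v}-\Omega_0)=(4\beta^2K+o(1))m\Lambda.$$

The terms with $f\ge2$ total at most $o(1)$, by (19).

The law of large numbers gives $\|J^{tr}\|^2=(4K+o(1))m\Lambda$. By (b), $\langle M(\nu),J^{tr}\rangle=(4\beta K+o(1))m\Lambda$. Expanding the square proves that $\|M(\nu)-\beta J^{tr}\|^2=o(m\Lambda)$ in probability.

For $\beta=1$, the laws $\mu$ and $\nu$ are within total variation $q^{-c'\sqrt m}$ with high probability. Since $\|\Phi\|\le mq$, the estimate transfers to $\mu$. Also $\mathbb E_Ue^H=(1+o(1))e^{\sigma^2/2}$, which gives the value of $\mathrm{KL}(\mu)$.

**Proof of (d).** With probability tending to one, two properties hold. First, $\mathbb E_Ue^H\ge\frac12e^{\sigma^2/2}$. Second, for each $i<j$, the $t$ differences $x^k_i-x^k_j$ are distinct. By (a), the second fails with conditional probability at most $t^2(m^2+\|M(\mu)\|^2)/q=o(1)$.

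For samples with distinct differences, the variables $H(x^k)$ have negative covariances under the original law of $g$. On the two events above, the joint law of $(g,x)$ is therefore at most $2^t=q^{o(m)}$ times the following *planted law*. The samples are uniform, $g$ keeps its covariance, and $g_{ij}(a)$ has mean

$$v\,\big(1\{a=x_i^k-x_j^k\text{ for some }k\}-t/q\big).$$

Fix such samples and work under this law. Add a site $0$ with $s_0=x_0^k=0$. Join $i$ and $j$ whenever $s_i-s_j=x^k_i-x^k_j$ for some $k$. For each $s$, choose a spanning forest of this graph and label its edges by suitable indices $k$. There are at most $((m+1)t+1)^{m+1}=q^{o(m)}$ labelled forests.

Consider a forest with $f$ edges. The sequences assigned to it have uniform measure at most $q^{-f}$ and satisfy $c(s)\le f$. The number $e$ of pairs of original sites within its components is at most $(m+1)f/2$. Split $H=H_{in}+H_{out}$ according to whether a pair lies within a component.

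The variable $H_{in}$ is the same for all these sequences. It is Gaussian, with mean at most $ve$ and variance at most $\sigma^2$. So for fixed $\varepsilon>0$, except with probability $q^{-c_\varepsilon m}$,

$$H_{in}\le ve+\varepsilon m\Lambda\quad\text{for every forest.}$$

The terms of $H_{out}$ have nonpositive means, so $\mathbb Ee^{\beta H_{out}}\le e^{\beta^2v(E_0-e)/2}$. On the preceding event, the expected contribution of the forest to $F$ is at most

$$\exp\Big((\beta^2K+\varepsilon)m\Lambda+y\big(\tfrac{ve}2-K\Lambda f\big)\Big)\le e^{(\beta^2K+\varepsilon+o(1))m\Lambda}.$$

Sum over forests and apply Markov's inequality. Then $\log F\le(\beta^2K+3\varepsilon)m\Lambda$, except with planted probability $q^{-c'_\varepsilon m}$. This absorbs the factor $2^t$.

Finally, $\log F\le m\Lambda+\log\mathbb E_Ue^{\beta H}=O(m\Lambda)$ for all samples, with high probability over $g$. The bound in probability therefore gives the bound on $\mathbb E_x\log F$. ∎
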